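# Minimax Rates for Noise-Free Active Boosting (PivotBoost)

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting from $n$ randomly chosen labels has worst-case error of order $d/(\theta^2 n)$, where $\theta$ is the margin and $d$ is the VC dimension of the weak class. We determine what is gained by choosing the labels. The weak class is known, and our only assumption on the data is that some vote has margin $\theta$ on the whole pool. We give a polynomial-time algorithm whose expected error on every pool is

$$O\left(\frac{d\ln n}{\theta n\,\ln(1+\theta n^{1/d^*})}\right),$$

where $d^*$ is the dual VC dimension. For each $d^*\ge2$ we exhibit a weak class on which this is optimal, up to a factor depending on $d^*$, for all $\theta\le1/3$ and $n\ge\theta^{-2}$. We also find the large-budget behavior of every infinite, negation-closed VC class. For $\theta\le1/3$ and large $n$, the minimax error is within universal constants of $k/(\theta n)$, where $k$ is a combinatorial parameter with $1\le k\le d$. Thus, for large budgets, active learning replaces $1/\theta^2$ by $1/\theta$ with no distributional assumption, and it can do no better in the worst case.

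## 1 Introduction

An active learner sees a pool of unlabeled examples and pays only for the labels it requests. Boosting classifies by a weighted vote of weak classifiers, and its basic assumption is that some vote is correct with margin $\theta$. This paper asks how many labels an active learner needs under that assumption alone.

For passive learning the answer is known. The optimal error over weak classes of VC dimension $d=\Omega(\log(1/\theta))$ has order $d/(\theta^2n)$ [Larsen & Ritzert, 2022]. For an individual class it is governed by the margin VC dimension $V_\theta$, the size of the largest set that votes can shatter with margin $\theta$ [Alon et al., 2023, da Cunha et al., 2026]. Even decision stumps have $V_\theta=\Omega(\theta^{-2})$ in high dimension.

The active question was raised by [Trapeznikov et al., 2011], whose ActBoost algorithm bisects the space of votes. They state a logarithmic label bound under connectedness, coherence, regularity and sparsity conditions. That bound concerns a strategy that ranges over all sparse supports, and its polynomial-time relaxation has no error guarantee. We place no conditions on the pool and prove three results.

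1. A polynomial-time algorithm, PivotBoost, attains the rate in the abstract at every budget (Theorem 1). Its error is $O(dd^*/(\theta n))$ once $n\ge\theta^{-2d^*}$.
2. For every infinite, negation-closed VC class, every $\theta\le1/3$ and all large $n$, the minimax error is $\Theta(k/(\theta n))$ with universal constants (Theorem 2). For stumps $k=1$, regardless of the number of features.
3. For fixed $d^*\ge2$, $\theta\le1/3$ and $n\ge\theta^{-2}$, the rate of Theorem 1 is optimal for some weak class, including both logarithms. For halfspaces in fixed dimension it is optimal within a factor $O(\ln n)$ (Theorem 3).

To our knowledge, no earlier distribution-free active bound for boosting improves on the passive dependence on the margin. Simple classes can require $\Omega(1/\epsilon)$ labels for error $\epsilon$ [Dasgupta, 2005]. For such classes, the minimax theory of [Hanneke & Yang, 2015] leaves a gap of a factor of the VC dimension, and the dependence on $\theta$ lies inside that gap. Other guarantees have distribution-dependent constants [Hanneke, 2012], restrict the distribution [Zhang, 2018], or are relative to the unknown optimum for the pool [Gonen et al., 2013].

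The closest idea is due to [Alon et al., 2023]. They observe that some weak classifier always separates a $\theta$ fraction of any set of oppositely labeled pairs, and use this to reduce the number of *weak learner calls* to $\tilde O(1/\theta)$. We use the same observation to save *labels*. We also draw on reweighting for low crossing numbers [Chazelle & Welzl, 1989], multiplicative updates [Littlestone, 1988], training on pairs [Freund et al., 2003], and the device of inferring a constant fraction of the labels and recursing [Kane et al., 2017].

Section 2 describes the algorithm. Section 3 states the guarantees, and Section 4 works out examples.

## 2 Active Boosting with Pivots

Let $\mathcal H$ be a class of $\pm1$-valued weak classifiers that is closed under negation and contains a nonconstant function. Its VC dimension $d$ is finite. Its dual VC dimension $d^*$ is the largest number of weak classifiers on which points realize every sign pattern. It is standard that $d^*<2^{d+1}$.

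A pool $X$ is a list of $B$ points, on which $\mathcal H$ induces $N$ distinct classifiers. For a probability vector $w$ on these classifiers, write

$$f_w(x)=\sum_h w_h\,h(x),\qquad \mathrm{dist}_w(x,z)=\sum_h w_h\,\mathbb 1[h(x)\ne h(z)].$$

We say that $h$ *separates* $(x,z)$ if $h(x)\neq h(z)$.

For $\theta\in(0,1]$ and $p\in\mathbb N\cup\{\infty\}$, a labeling $y$ is *admissible* if some probability vector $q$ with at most $p$ nonzero entries satisfies $y(x)f_q(x)\ge\theta$ throughout the pool.

The learner knows $\mathcal H$, $\theta$ and $p$, and is given the $B\times N$ matrix of weak predictions. It queries at most $n$ labels and then labels the pool. Its error is the fraction of the pool that it mislabels. Let $R_n(\theta,p)$ be the minimax expected error over all pools and admissible labelings, and put $R_n(\theta)=R_n(\theta,\infty)$. The letters $c,C$ denote positive constants, which are universal unless subscripted.

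**Sampling Neighbors:** Given a sub-pool $Y$ and an integer $m\ge1$, set $\delta=30m^{-1/d^*}$. Start with uniform weights $w$ and repeat the following $I=\lceil(\log_2N)/\delta\rceil$ times.

- Choose a maximal set of centers in $Y$ whose pairwise distances $\mathrm{dist}_w$ exceed $\delta$.
- Assign each point to a nearest center. This partitions $Y$ into cells.
- Let $c(h)$ be the probability that $h$ separates a uniform $x\in Y$ from an independent uniform point of its cell. Multiply $w_h$ by $1+c(h)$ and normalize.

The *neighbor law* $P$ draws one of the $I$ partitions uniformly, then $x$ uniformly from $Y$, then $z$ uniformly from the cell of $x$. Its construction uses no labels.

**Rules:** A rule $G$ is a set of triples $(x,z,\ell)$, each read as "if $z$ has label $\ell$, then so does $x$." It *fires* on $(x,z)$ if $(x,z,y(z))\in G$. It makes a *mistake* if it fires and $y(x)\ne y(z)$. Its *coverage* is its probability of firing under $P$. A *pair learner* maintains a rule while it receives labeled pairs.

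**Algorithm 1: PivotBoost**

> INPUT: budget $n$, integer cutoff $m_0\ge1$, a pair learner. Set $Y=X$.
>
> For $i=0,1,\dots$, set $m=\lfloor(n/60)(19/20)^i\rfloor$. Stop if $m<m_0$ or $Y$ is empty. Otherwise:
>
> 1. Build the neighbor law $P$ for $(Y,m)$ and restart the pair learner.
> 2. For $t=1,\dots,m$, record the current rule $G_t$, draw a pair from $P$, query both labels, and pass them to the learner.
> 3. Choose $G$ uniformly from $G_1,\dots,G_m$.
> 4. Choose one of the partitions uniformly. In each cell, query a fresh uniform point, its *pivot*.
> 5. For each $x\in Y$ with pivot $z$, if $G$ fires on $(x,z)$, label $x$ with $y(z)$ and remove it from $Y$.
>
> OUTPUT: the assigned labels, with arbitrary labels on the remaining points.

**The Margin Learner:** Put $\mu=120m^{-1/d^*}$ and $\lambda=\ln(1+\theta/(8\mu))$. Let $\mathcal H_0$ be a maximal set of weak classifiers that pairwise disagree on more than a $1/m$ fraction of $Y$. The learner starts with uniform weights $w$ on $\mathcal H_0$ and uses the rule

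$$G_w=\{(x,z,\ell):\ \mathrm{dist}_w(x,z)\le8\mu,\quad \ell\,(f_w(x)-f_w(z))\ge0\}.\tag{1}$$

After a mistake on $(x,z)$, it multiplies each $w_h$ by $e^{\lambda\Delta(h)}$ and normalizes, where

$$\Delta(h)=y(x)\,(h(x)-h(z))/2.$$

### 2.1 PivotBoost vs. ActBoost

Both algorithms rely on examples with similar sign patterns. The analysis of ActBoost assumes that such examples connect the pool. PivotBoost constructs them, which is possible on any pool.

They help by reducing variance. On a single example, the weak predictions have variance close to one and carry a signal of size $\theta$, which leads to the passive factor $1/\theta^2$. On oppositely labeled neighbors where (1) fires, the differences $\Delta(h)$ carry the same signal but have variance at most $8\mu$. Differences only order the points of a cell. The queried pivot turns that order into labels.

## 3 Theory

The proofs are in the supplementary section. We first bound the error at every budget, then identify its limiting behavior for each weak class, and finally show that the finite-budget rate is sharp.

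### 3.1 Error Convergence

**Lemma 1.** *Each partition has at most $m$ cells. The law $P$ is symmetric, has uniform marginals, and satisfies $P(y(x)=y(z))\ge1/2$. Every $h\in\mathcal H$ separates a pair drawn from $P$ with probability at most $\mu=120m^{-1/d^*}$.*

The next lemma reduces active learning to counting mistakes on pairs.

**Lemma 2.** *Suppose that, for every sub-pool and every $m_0\le m\le n$, the rules of the pair learner always have coverage at least $1/8$, and its expected fraction of mistakes in Step 2 is at most $(n/m)^2\epsilon$. Then Algorithm 1 uses at most $n$ labels and has expected error at most $C\epsilon+(60m_0/n)^2$.*

**Theorem 1.** *For every pool, every admissible labeling and every $n\ge2$, PivotBoost with the margin learner and $m_0=1$ has expected error at most*

$$\frac{C\,d\ln n}{\theta n\,\ln(1+\theta n^{1/d^*})}.\tag{2}$$

*It uses at most $n$ labels and $\mathrm{poly}(B,N,n)$ arithmetic operations.*

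Since $1/\ln(1+u)\le1+1/u$, the bound (2) is at most

$$Cd\ln n\left(\frac1{\theta n}+\frac1{\theta^2n^{1+1/d^*}}\right).\tag{3}$$

The term that is quadratic in $1/\theta$ therefore decays faster than $1/n$. For $n\ge\theta^{-2d^*}$, the logarithms in (2) cancel and leave $O(dd^*/(\theta n))$.

### 3.2 The Large-Budget Limit

The factor $dd^*$ can be replaced by a parameter that is correct for each individual class.

**Cut Rank:** A *$(j,t)$-pattern* is an array of pairs of points $e_{i,l}$, with $i\in[j]$ and $l\in[t]$, that has the following property. For every $a\in[t]^j$, some $h_a\in\mathcal H$ separates $e_{i,l}$ exactly when $l=a_i$. The *cut rank* $k$ is the largest $j$ for which $(j,t)$-patterns exist for all $t$.

Informally, $k$ counts the places at which one weak classifier can cut independently and with arbitrary precision. The definition resembles that of dp-rank in model theory [Kaplan et al., 2013].

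A pattern requires $t^j$ distinct classifiers on at most $2jt$ points. Hence $k\le\rho$ whenever $\mathcal H$ induces $O(m^\rho)$ labelings on $m$ points, and in particular $k\le d$. Every infinite class has arbitrarily large traces consisting of singletons, co-singletons or a chain [Balogh & Bollobás, 2005]. Each of these gives $k\ge1$.

**Theorem 2.** *Let $\mathcal H$ be infinite and suppose $s=\min(p,1/\theta)\ge3$. Then:*

**(1)** $R_n(\theta,p)\ge c\min(1,\,ks/n)$ *for all $n\ge1$.*

**(2)** $R_n(\theta,p)\le Cks/n$ *for all $n\ge n_0(\mathcal H,s)$.*

**(3)** $R_n(\theta,p)\le Cds/n$ *for all $n\ge s^{Cdd^*}$.*

*The upper bounds are attained by PivotBoost with a second pair learner, in time polynomial in $B$, $N$ and $n$ for fixed $d$.*

For small $\epsilon$, the label complexity of expected error $\epsilon$ is thus

$$\Theta\left(\frac{k\min(p,1/\theta)}{\epsilon}\right).$$

In this range, sparsity and margin cannot by themselves give logarithmic label complexity.

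### 3.3 Lower Bounds at Finite Budgets

All our lower bounds hide a few flipped labels in a large pool.

**Lemma 3.** *Let a pool of size $B\ge8n$ be divided into blocks of $t\ge12T$ points, where $T\ge1$ is an integer. Fix a labeling $g$. Draw $T$ independent uniform points from each block and flip $g$ on the set of drawn points. If the result is admissible with probability at least $7/8$, then $R_n(\theta,p)\ge T/(8t)$.*

**Theorem 3.** *Let $\theta\le1/3$.*

**(1)** *For each integer $b\ge2$ there is a class, independent of $\theta$ and $n$, with $d^*=b$ and $d\le2b+1$, such that for all $n\ge\theta^{-2}$,*

$$R_n(\theta)\ge\frac{c_b\ln n}{\theta n\,\ln(1+\theta n^{1/b})}.$$

**(2)** *For affine halfspaces in $\mathbb R^D$, $D\ge2$, and all $n\ge1$,*

$$R_n(\theta)\ge c_D\min\left(1,\ \frac1{\theta n}+\frac1{\theta^2n^{1+1/D}}\right).$$

The first part matches (2). The second matches (3) up to $O_D(\ln n)$, because halfspaces have $d^*=D$.

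### 3.4 Pool Error vs. Generalization Error

Suppose the pool is drawn i.i.d. from a distribution on which a vote has margin $\theta$ almost surely. Let the inferred labels $\hat y$ have pool error $e$. Choose a vote $\hat f$ that minimizes the number of pool points with $\hat y\hat f<\theta$.

The true vote is a candidate, so $y\hat f<\theta$ on at most a $2e$ fraction of the pool. The margin bound of [Schapire et al., 1998] then gives expected generalization error at most

$$2\,\mathbb E e+\tilde O\big(\sqrt{d/(\theta^2B)}\big).$$

Our label bounds do not depend on $B$, so unlabeled data make the last term negligible. We do not claim that this fitting step is efficient. The lower bounds transfer by taking the uniform distribution on the hard pool.

## 4 Examples

**Stumps:** Stumps in $\mathbb R^D$ induce at most $2D(m+1)$ labelings on $m$ points, so $k=1$. For $\theta\le1/3$ and large $n$, the active minimax error is $\Theta(1/(\theta n))$, with constants independent of $D$. The passive error is $\Omega(\min(\sqrt D/\theta,\theta^{-2})/n)$ [da Cunha et al., 2026].

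**Trees:** Axis-parallel decision trees with at most $L$ splits induce $O_{L,D}(m^L)$ labelings. They can also cut $L$ disjoint segments of one axis independently. Hence $k=L$, and the large-budget error is $\Theta(L/(\theta n))$ for $\theta\le1/3$.

**Halfspaces:** Halfspaces induce $O_D(m^D)$ labelings and can cut $D$ parallel lines in general position independently. Hence $k=D=d-1$, so the factor $d$ in Theorem 2(3) is necessary. The passive error has order $\theta^{-2D/(D+1)}/n$ for fixed $D$ and large $n$ [Alon et al., 2023, da Cunha et al., 2026]. Theorem 3(2) shows that the full active gain requires a large budget: error $O_D(1/(\theta n))$, when nontrivial, needs $n=\Omega_D(\theta^{-D})$.

## Supplementary Section: Proofs

We use the packing bound of [Haussler, 1995]. In a class of VC dimension at most $v\ge1$, under any probability measure, a family with pairwise disagreement greater than $\delta\in(0,1]$ has size at most

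$$e(v+1)(2e/\delta)^v\le(30/\delta)^v.$$

### A. Proof of Lemma 1

View points as functions on the weak classifiers. If $\delta<1$, the packing bound allows at most $(30/\delta)^{d^*}=m$ centers. If $\delta\ge1$, there is one center.

Given the partition and the cell, $x$ and $z$ are independent and uniform in that cell. This gives the symmetry, the marginals, and $P(y(x)=y(z))\ge1/2$.

Let $c_i(h)$ be the separation probability in round $i$. Each cell has diameter at most $2\delta$ in the current metric, so the weighted average of $c_i(h)$ is at most $2\delta$. The total unnormalized weight therefore grows by a factor of at most $1+2\delta$ per round. Since $2^u\le1+u$ on $[0,1]$, every $h$ satisfies

$$2^{\sum_ic_i(h)}\le\prod_i(1+c_i(h))\le N(1+2\delta)^I.$$

Hence $I^{-1}\sum_ic_i(h)\le\delta+2\delta/\ln2\le4\delta=\mu$. ∎

### B. Proof of Lemma 2

Write $m_i$ for the value of $m$ in phase $i$. That phase uses at most $3m_i$ labels, and $\sum_i3m_i\le n$.

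Condition on the start of a phase. The $t$th training pair is independent of $G_t$. So the expected mistake probability of $G$ under $P$ equals the expected fraction of mistakes in Step 2.

For uniform $x\in Y$, the pair formed by $x$ and its pivot has law $P$ and is independent of $G$. In expectation, the phase therefore removes at least $1/8$ of $Y$ and mislabels at most a fraction $(n/m_i)^2\epsilon$ of it.

It follows that $\mathbb E|Y|\le(7/8)^iB$ at the start of phase $i$. Every executed phase has $m_i\ge(n/120)(19/20)^i$. Since $7/8<(19/20)^2$, the assigned labels contribute expected error at most

$$120^2\epsilon\sum_{i\ge0}(7/8)^i(20/19)^{2i}=C\epsilon.$$

At the first index with $m_i<m_0$, we have $(19/20)^i<60m_0/n$. The expected remaining fraction is then at most $(7/8)^i\le(60m_0/n)^2$. ∎

### C. Proof of Theorem 1

*Coverage.* Fix any $w$. If $y(x)=y(z)=\ell$, the second condition in (1) holds for at least one of the two orderings of the pair. By Lemma 1, that condition holds with probability at least $1/4$. Also $\mathbb E_P\,\mathrm{dist}_w\le\mu$, so the first condition fails with probability at most $1/8$. The coverage is at least $1/8$.

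*Comparator.* Let $q$ be a vote with margin $\theta$. Move the weight of each $h$ to a member of $\mathcal H_0$ that disagrees with it on at most a $1/m$ fraction of $Y$, and call the result $q'$. For the $t$th training pair, set

$$\xi_t=\tfrac12\big(|f_q-f_{q'}|(x_t)+|f_q-f_{q'}|(z_t)\big).$$

Then $\mathbb E\xi_t\le2/m$. Initially $\mathrm{KL}(q'\|w)\le\ln|\mathcal H_0|\le d\ln(30m)$, by the packing bound.

*One mistake.* At a mistake we have $y(z)=-y(x)$, and so

$$\mathbb E_{q'}\Delta\ge\theta-\xi_t,\qquad\mathbb E_w\Delta\le0,\qquad\mathbb E_w\Delta^2\le8\mu.$$

Because $\Delta\in\{-1,0,1\}$,

$$e^{\lambda\Delta}=1+\Delta\sinh\lambda+\Delta^2(\cosh\lambda-1).$$

Moreover $\cosh\lambda-1\le\frac\lambda2\sinh\lambda\le\frac\lambda2(e^\lambda-1)=\lambda\theta/(16\mu)$. Thus $\ln\mathbb E_we^{\lambda\Delta}\le\lambda\theta/2$. The update decreases $\mathrm{KL}(q'\|w)$ by

$$\lambda\,\mathbb E_{q'}\Delta-\ln\mathbb E_we^{\lambda\Delta}\ge\lambda(\theta/2-\xi_t).$$

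*All mistakes.* Relative entropy is nonnegative and $\lambda\le\ln(30m)$. The expected number of mistakes is therefore at most

$$\frac2\theta\left(\frac{d\ln(30m)}\lambda+2\right)\le\frac{6d\ln(30m)}{\theta\lambda}.$$

By concavity of the logarithm, for $m\le n$,

$$\lambda=\ln\left(1+\frac{\theta m^{1/d^*}}{960}\right)\ge\frac m{960n}\ln(1+\theta n^{1/d^*}).$$

Lemma 2 now applies with $\epsilon$ of the form (2). Since $\ln(1+\theta n^{1/d^*})\le2\ln n$, the remainder $(60/n)^2$ is absorbed into the constant.

Both kinds of maximal set can be found greedily, and $I=O(m\log N)$. This gives the running time. ∎

### D. Proof of Lemma 3

We may assume that the learner stops after $n$ queries on every labeling. We give it extra information. A query reveals which draws landed on the queried point. Once half of a block has been queried, all draws in that block are revealed.

Given the transcript, the hidden draws in a block are independent and uniform on its unqueried points. If any are hidden, there are more than $t/2$ such points.

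Let $K=TB/t$ be the total number of draws. Each query directly reveals at most $2T/t$ draws in expectation. At most $2n/t$ blocks are revealed in full. So the expected number of revealed draws is at most $4nT/t\le K/2$.

Let $W$ be the sum over blocks of $\min(T,\text{number of errors in the block})$. Condition on the transcript and the output, and consider a block with $T'$ hidden draws.

- If the output differs from $g$ on at least $2T$ unqueried points of the block, it makes at least $T$ errors there.
- Otherwise, each hidden draw avoids those points and all other draws with probability at least $1-6T/t\ge1/2$. Such draws give distinct errors.

In both cases the block contributes at least $T'/2$ in expectation. Hence $\mathbb EW\ge K/4$.

Since $W\le K$, inadmissible labelings contribute at most $K/8$ to this expectation. Some admissible labeling therefore has expected error at least $K/(8B)=T/(8t)$. ∎

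### E. Proof of Theorem 2

**Upper bounds.** The pair learner encloses the troublesome pairs in a few small sets, in the spirit of the container method [Balogh et al., 2015, Saxton & Thomason, 2015].

Take $j=k+1$ for part (2) and $j=2d$ for part (3). Put $\eta=\frac12(es)^{-(j-1)}$.

Call a $j$-tuple of pairs *covered* if one weak classifier separates all its entries, and fix such a witness for each covered tuple. For a sequence $\sigma$ of at most $j$ pairs, let $\beta(\sigma)$ be the probability that $\sigma$ is covered after it is extended to length $j$ by independent draws from $P$. Write $\beta_0=\beta(\emptyset)$.

*Step 1: $\beta_0<\eta^j$ for all $m\ge m_0$.* Draw a $j\times t$ array of independent pairs from $P$. A *transversal* takes one entry from each row. An entry outside a transversal is independent of it, so the transversal's witness separates that entry with probability at most $\mu$.

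For $j=k+1$, choose $t$ so that $\mathcal H$ has no $(j,t)$-pattern. Given the other rows, the entries of one row are i.i.d. Applying Jensen's inequality once per row, as in [Erdős, 1964], shows that all $t^j$ transversals are covered with probability at least $\beta_0^{t^j}$. On that event some witness separates an entry outside its transversal, since otherwise the array is a pattern. A union bound gives

$$\beta_0^{t^j}\le jt^{j+1}\mu.$$

As $\mu=120m^{-1/d^*}$, the claim holds with $m_0$ depending only on $\mathcal H$ and $s$.

For $j=2d$, call a transversal *clean* if it is covered and its witness separates no other entry. Distinct clean transversals have witnesses that differ on the at most $2jt$ endpoints. Taking expectations and using Sauer's lemma,

$$t^j\beta_0(1-jt\mu)\le(4et)^d.$$

Choose $t=\lceil9e/\eta^2\rceil$ and $m_0=(480dt)^{d^*}=s^{O(dd^*)}$. For $m\ge m_0$ we have $jt\mu\le1/2$, so $\beta_0\le2(4e/t)^d<\eta^{2d}$.

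*Step 2: the learner.* For $\sigma$ of length less than $j$, define a set of pairs

$$K(\sigma)=\{u:\ \beta(\sigma,u)>\beta(\sigma)/\eta\}.$$

Since $\mathbb E_{u\sim P}\,\beta(\sigma,u)=\beta(\sigma)$, Markov's inequality gives $P(K(\sigma))\le\eta$.

The learner keeps the list $S$ of pairs on which it has made mistakes. Let $U$ be the union of $K(\sigma)$ over all subsequences $\sigma$ of $S$ of length less than $j$. The rule fires exactly on the pairs outside $U$.

*Step 3: mistakes and coverage.* Suppose one weak classifier separated $j$ entries $u_1,\dots,u_j$ of $S$, listed in order. Each $u_l$ was outside $K(u_1,\dots,u_{l-1})$ when it was appended. Therefore

$$1=\beta(u_1,\dots,u_j)\le\beta_0/\eta^j<1,$$

a contradiction. So each weak classifier separates at most $j-1$ entries of $S$.

Every entry of $S$ has opposite labels. It is therefore separated by classifiers of total $q$-weight at least $\theta$, and in particular by some member of the support of $q$. Double counting gives both $\theta|S|\le j-1$ and $|S|\le p(j-1)$. Hence there are at most $(j-1)s$ mistakes.

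A list of this length has at most $(es)^{j-1}$ subsequences of length less than $j$. Thus $P(U)\le1/2$, and the coverage is at least $1/2$.

Lemma 2 gives expected error at most $C(j-1)s/n+(60m_0/n)^2$. For $n\ge m_0^2$, this proves parts (2) and (3). The function $\beta$ can be tabulated by enumerating the at most $B^{2j}$ tuples, which gives the running time.

**Lower bound.** Put $T=\lfloor(s-1)/2\rfloor\ge s/5$ and $t=\max(\lceil8n/k\rceil,12T)$.

We use the product Ramsey theorem [Graham et al., 1990]. Fix $k$, a number of colors and a target size. If $M$ is large enough, every coloring of the $k$-tuples of 3-element subsets of $[M]$ is constant on $\prod_i\binom{I_i}3$ for some sets $I_1,\dots,I_k$ of the target size.

Take a $(k,M)$-pattern with pairs $(u_{i,l},v_{i,l})$. Color the tuple $(\{l_i^-<a_i<l_i^+\})_{i\le k}$ by the $3k$ signs

$$\big(h_a(u_{i,l_i^-}),\ h_a(u_{i,a_i}),\ h_a(u_{i,l_i^+})\big)_{i\le k}.$$

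Pass to homogeneous sets of size $t+3$, each renumbered $0,\dots,t+2$. For $a\in[t+1]^k$, the value $h_a(u_{i,l})$ now depends only on $i$ and on the sign of $l-a_i$. The value at $v_{i,l}$ is the same, except that it is negated at $l=a_i$.

In each row, choose either all the $u$'s or all the $v$'s. With the appropriate choice we get points $z_{i,l}$ and signs $L_i,U_i$ such that

$$h_a(z_{i,l})=\begin{cases}L_i,&l<a_i,\\-L_i,&l=a_i,\\U_i,&l>a_i.\end{cases}$$

Block $i$ of the pool is $z_{i,1},\dots,z_{i,t}$. For $l\in[t]$, put $l^\circ=l+1$ if $U_i=-L_i$, and $l^\circ=t+1$ otherwise. On block $i$, the choices $a_i=l$ and $a_i=l^\circ$ give labelings that differ exactly at $z_{i,l}$.

Now select at most one point in each block and prescribe a sign for it. If $z_{i,l}$ is selected, assign $l$ and $l^\circ$ to $a_i$ and $a_i'$ in the appropriate order. If no point of block $i$ is selected, take $a_i=a_i'$. Then $h_a-h_{a'}$ equals twice the prescribed sign at the selected points and vanishes on the rest of the pool.

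Fix $g\in\mathcal H$. A set $A$ with at most $T$ points per block splits into $T$ such selections. Prescribing the sign $-g$ gives classifiers $h_r,h'_r$ for which

$$g+\sum_{r=1}^T(h_r-h_r')$$

is exactly $g$ flipped on $A$. Dividing by $2T+1\le s$ gives a vote with at most $p$ terms and margin at least $\theta$. Lemma 3 yields $R_n(\theta,p)\ge T/(8t)\ge c\min(1,ks/n)$. ∎

### F. Proof of Theorem 3(1)

**The class.** The domain is the disjoint union of the spaces $\mathbb F_r^b$, where $r$ ranges over the powers of two. The weak classifiers are the constants and the functions $\pm(2\cdot\mathbb 1_E-1)$, where $E$ is an affine hyperplane in one of these spaces.

Hyperplanes on which points realize every sign pattern have independent normals, and the $b$ coordinate hyperplanes are an example. So $d^*=b$. Any $b+1$ points of a hyperplane are affinely dependent, so hyperplanes and the empty set have VC dimension at most $b$. Adding complements gives $d\le2b+1$.

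**Parameters.** Let $r$ be the least power of two with $B=r^b\ge8n$, and take $\mathbb F_r^b$ as the pool. Then $n^{1/b}\le r\le6n^{1/b}$. It suffices to show that $R_n(\theta)\ge c_bK/n$, where

$$K=\frac{\ln r}{\theta\ln(1+\theta r)}.$$

Let $c_0\le1/2$ be a small universal constant. If $c_0\theta K<1$, then $K=O(1/\theta)$. If $r$ is bounded in terms of $b$, then $K=O_b(1/\theta)$, because $\theta\ge n^{-1/2}$. In both cases Theorem 2(1) suffices.

So assume that $r$ is large and $c_0\theta K\ge1$. This forces $\theta\le r^{-1/2}$. Set $T=\lceil c_0K\rceil$ and $\alpha=18\theta$. From $\theta^{-2}\le B$ we get $K\le(\sqrt B+B/r)\ln r$, and from $\ln(1+\theta r)\le\theta r$ we get $\theta^2rK\ge\ln r$. Hence, for large $r$,

$$T/B\le r^{-3/4},\qquad\alpha T\ge1,\qquad\alpha^2rT\ge1.\tag{4}$$

Draw $a_1,\dots,a_T$ independently and uniformly from the pool, and let $A$ be the set of drawn points. We show that, with probability $1-o(1)$, the labeling that is positive exactly on $A$ is admissible. Lemma 3 with one block then gives $R_n(\theta)\ge T/(8B)$, as required.

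**The vote.** Each point lies on $M=(B-1)/(r-1)$ hyperplanes. A uniform point other than $x$ lies on a given hyperplane through $x$ with probability

$$\rho=\frac{B/r-1}{B-1}\in\left[\frac1{2r},\frac1r\right].$$

Let $Z_E$ count the draws in $E$. Put $u=T(\rho+\alpha)$ and

$$F(x)=\frac1M\sum_{E\ni x}(Z_E-u)_+.$$

For $Z\sim\mathrm{Bin}(T,\rho)$, define $\pi=\mathbb E(Z-u)_+$ and $\Gamma=\alpha r\pi$.

*Step 1: $\pi,\Gamma\ge r^{-1/4}$.* Consider the event $\{Z\ge T(\rho+2\alpha)\}$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Since $\alpha T\ge1$, the event has probability at least $1/2$ under $\mathrm{Bin}(T,\rho+3\alpha)$. The data-processing inequality for relative entropy gives

$$\Pr(Z\ge T(\rho+2\alpha))\ge\tfrac14\exp\big(-2T\,\mathrm{kl}(\rho+3\alpha\,\|\,\rho)\big).$$

Bounding the binary divergence by its symmetrization, and using that $\rho$ and $\alpha$ are small,

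$$\mathrm{kl}(\rho+3\alpha\,\|\,\rho)\le6\alpha\ln(1+3\alpha/\rho)\le C\theta\ln(1+\theta r).$$

For small $c_0$ and large $r$, the probability is thus at least $r^{-1/4}$. So $\pi\ge\alpha Tr^{-1/4}$, and (4) gives both claims.

*Step 2: means.* Fix $x$ and condition on which draws equal $x$. Let their number be $\nu(x)$. The conditional mean of $F(x)$ is

$$\mathbb E\big(\nu(x)+\mathrm{Bin}(T-\nu(x),\rho)-u\big)_+.$$

This equals $\pi$ if $\nu(x)=0$, and it is always at most $\pi+\nu(x)$. If $\nu(x)\ge1$, it is at least

$$\mathbb E\big(1+\mathrm{Bin}(T-1,\rho)-u\big)_+=\frac{\mathbb E[Z(Z-u)_+]}{T\rho}\ge\frac{u\pi}{T\rho}\ge\pi+\Gamma.$$

*Step 3: concentration.* Under this conditioning, the other draws are independent and uniform on the points other than $x$. As a function of one of them, say $a$, the value $F(x)$ is a constant plus

$$M^{-1}\sum_{E\ni x}c_E\,\mathbb 1[a\in E],\qquad c_E\in[0,1].$$

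This sum lies in $[0,1/r]$, because a fraction $\rho$ of the hyperplanes through $x$ contain $a$. Two distinct hyperplanes through $x$ both contain $a$ with probability $(B/r^2-1)/(B-1)\le\rho^2$. So the variance of the sum is at most $\rho/M\le1/B$.

The Doob martingale of $F(x)$ thus has increments bounded by $1/r$ and total conditional variance at most $T/B$. By Bernstein's inequality for martingales [Freedman, 1975], a deviation of $\gamma=r^{-1/4}/4$ has probability at most

$$2\exp\left(-\frac{\gamma^2}{2T/B+2\gamma/r}\right)\le2e^{-cr^{1/4}}.$$

With probability $1-o(1)$, all $r^b$ values of $F$ are therefore within $\gamma$ of their conditional means.

*Step 4: the margin.* On this event, since $\gamma\le\Gamma/4$, the function $F-\pi-\Gamma/2$ is at least $\Gamma/4$ on $A$ and at most $-\Gamma/4$ elsewhere.

The average of $F$ is at most $\pi+\gamma+T/B\le3\pi$. Each hyperplane contains a $1/r$ fraction of the pool, so the coefficients of the indicators $\mathbb 1_E$ in $F$ sum to at most $3r\pi$. Each $\mathbb 1_E$ is an average of two weak classifiers, and $-1$ is a weak classifier. After normalization we obtain a vote with margin at least

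$$\frac{\Gamma/4}{4r\pi+\Gamma/2}=\frac\alpha{16+2\alpha}\ge\theta.$$

This completes the proof. ∎

### G. Proof of Theorem 3(2)

Theorem 2(1) gives the term $1/(\theta n)$. For the other term, take the pool $[L]^D$ with $L=\lceil(12n)^{1/D}\rceil$.

We need the following inequality of [Alexander, 1990]: if $\sum_xv_x=0$, then

$$\max_h|\langle v,h\rangle|\ge c_D\|v\|_2/\sqrt L.\tag{5}$$

Here is a short proof. Choose a halfspace with a uniform unit normal and a uniform threshold in $[-L\sqrt D,L\sqrt D]$. It separates $x$ and $z$ with probability $c_D|x-z|/L$. We also have

$$|u|=c\int_0^\infty(1-e^{-\tau|u|^2})\,\tau^{-3/2}\,d\tau.$$

Since $\sum_xv_x=0$, these two facts give

$$\mathbb E\langle v,h\rangle^2=\frac{c_D'}L\int_0^\infty\sum_{x,z}v_xv_z\,e^{-\tau|x-z|^2}\,\tau^{-3/2}\,d\tau.$$

The inner sum is nonnegative because the Gaussian kernel is positive semidefinite. By diagonal dominance, it is at least $\|v\|_2^2/2$ once $\tau$ is so large that $\sum_{u\in\mathbb Z^D\setminus\{0\}}e^{-\tau|u|^2}\le1/2$. This proves (5).

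Now let $y=1-2\cdot\mathbb 1_A$, where $|A|\le T$ and $T\ge1$. Given a distribution $\omega$ on the pool, put $v_x=\omega_xy(x)$ and $\gamma=\max_h\langle v,h\rangle$.

The constant labelings are induced by halfspaces, so $|\sum_xv_x|\le\gamma$. Subtract this sum from one coordinate of $v$. The resulting vector sums to zero and has correlation at most $2\gamma$ with every $h$. By (5), $\|v\|_2\le C_D\gamma\sqrt L$. Consequently

$$1=\langle v,y\rangle\le\gamma+2\sqrt T\,\|v\|_2\le C'_D\,\gamma\sqrt{TL}.$$

This holds for every $\omega$. By the minimax theorem, $y$ is admissible whenever $T\le c_D/(\theta^2L)$.

Take $T=\lfloor\min(L^D/12,\ c_D/(\theta^2L))\rfloor$. If $T\ge1$, Lemma 3 with one block gives

$$R_n(\theta)\ge\frac T{8L^D}\ge c_D'\min\left(1,\frac1{\theta^2n^{1+1/D}}\right).$$

If $T=0$, this term is $O_D(1/n)$ and is already covered by Theorem 2(1). ∎
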